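# A Sharp Coverage Threshold for Efficiently Describing Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering can be explained by pairwise disjoint sets of tags, one per cluster, each covering a required number of its cluster's objects. Sambaturu et al. (AAAI 2020) approximate this problem within constant factors under two hypotheses: every requirement is at least a constant fraction $a$ of its cluster, and every object shares tags with few others. We ask what the first hypothesis gives without the second. If objects have at most $\gamma$ tags, the answer changes at $a=\gamma/3$. For every fixed $a>\gamma/3$, a randomized polynomial time algorithm meets an $\Omega(a-\gamma/3)$ fraction of every requirement and uses no more tags than the optimum. Under the Almost-Exponential Time Hypothesis, this fraction is optimal up to a constant factor, and no constant fraction is achievable for $a\le\gamma/3$. In particular, max-min allocation with normalized additive valuations has a sharp approximability threshold at value $1/3$.

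## 1 Introduction

The output of a clustering method is easier to interpret when each cluster comes with a few attributes that characterize it. Davidson, Gourru and Ravi [10] model this by attaching tags to the objects and asking for disjoint sets of tags, called descriptors, that cover the clusters. Sambaturu, Gupta, Davidson, Ravi, Vullikanti and Warren [15] introduce the problem MinConCD, in which the descriptor of cluster $C_\ell$ must cover $M_\ell$ of its objects and the total number of tags is minimized. An $(\alpha,\delta)$-approximation covers $\alpha M_\ell$ objects of every $C_\ell$ at no more than $\delta$ times the optimal cost.

The main theorem of [15] gives a $(1/8,2)$-approximation. It assumes that $M_\ell\ge a|C_\ell|$ for a constant $a$. It also assumes that each of the $n$ objects shares a tag with only $O(\min_\ell|C_\ell|/\log n)$ others. The first assumption is one a user would make anyway. The second excludes every tag that covers a sizable part of a cluster, although such tags give the shortest explanations. We therefore ask: *how large must $a$ be for the first assumption to suffice?*

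**Our contributions.** Let $\gamma$ bound the number of tags per object. The number of clusters is unrestricted throughout.

(1) **An algorithm above the threshold.** For fixed $a>\gamma/3$, we obtain an $(\Omega(a-\gamma/3),1)$-approximation in expected polynomial time (Corollary 3). This covers $a>1/3$ with one tag per object and $a>2/3$ with two. The linear program of [15] cannot give this result, since its gap is unbounded for all $a<\gamma/2$ (Proposition 1).

(2) **Matching hardness.** Assume the Almost-Exponential Time Hypothesis (Almost-ETH). Then no constant coverage factor is achievable for $a\le\gamma/3$, whatever the cost. For $a>\gamma/3$, no factor above $\frac92(a-\gamma/3)$ is achievable (Proposition 2). We deduce this from a recent theorem of Azar, Panigrahi and Vardi [1].

(3) **More tags per object.** For all fixed $a$ and $\gamma$, the only obstacle is a cluster with two tags that each nearly meet its requirement, together with a third alternative. Without such clusters we again obtain constant coverage at optimal cost (Theorem 2).

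(4) **Max-min allocation.** The case $\gamma=1$ is the Santa Claus problem. Suppose that some allocation gives every agent a $1/3+\varepsilon$ fraction of her total value. For fixed $\varepsilon$, we efficiently find one that gives every agent an $\Omega(\varepsilon)$ fraction. With a promise of $1/3$, no constant fraction can be guaranteed under Almost-ETH.

The constant in our guarantee is extremely small. The results classify the problem and are not meant as a practical method.

**Our techniques.** Call a tag dominant for a cluster if it nearly meets the requirement alone. A cluster that loses its dominant tag takes other tags, which displaces further clusters. We use a linear program with a variable for each such chain of displacements. Programs of this kind normally have quasi-polynomial size.

Above the threshold, clusters with two dominant tags can be contracted away, and every other displaced cluster needs at least two tags. The chains then branch, and polynomially many of them suffice. Branching also leaves spare capacity, which we use to combine the rounded chains with a matching. Finally, several clusters may have the same dominant tag, and the program depends on which of them is its owner. We find the owners with the ellipsoid method.

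**Related work.** Coverage $1-1/e-\varepsilon$ is achievable for a constant number of clusters [9]. Without the cost bound, it is also achievable when every tag covers little [8]. For additive values, linear programming loses at most one item per agent [5], which gives no guarantee when there are dominant tags. For the general Santa Claus problem, the best polynomial time ratio is $n^\varepsilon$ [7], and polylogarithmic ratios are impossible under Almost-ETH [1]. Constant ratios are known for restricted valuations [3, 11] and when the agents agree on which items are large [13]. Our instances need have neither property.

Displacement chains and their linear programs come from Bateni, Charikar and Guruswami [4] and Chakrabarty, Chuzhoy and Khanna [7]. For the special case of max-min degree arborescences, Bamas and Rohwedder [2] developed pruning methods, and Li [13] obtained a constant ratio in quasi-polynomial time. Our rounding tool (Theorem 1) is a variant of Li's, with the same outline: build one tree at a time, then reduce congestion by halving and resampling. We need a cost bound and nodes that carry several resources, so we prove it in full. We claim no novelty for the case Li covers. We know of no earlier threshold of the kind proved here.

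## 2 Preliminaries

**Notation and Definitions.** There are $n$ objects, partitioned into clusters $C_1,\dots,C_k$, and a set $T$ of $m$ tags. Object $s$ has a tag set $t_s\subseteq T$ with $|t_s|\le\gamma$. A set of tags covers $s$ if it meets $t_s$. Cluster $\ell$ has a requirement $M_\ell\ge1$. An *$(a,\gamma)$-instance* has $M_\ell\ge a|C_\ell|$ for all $\ell$, where $a\in(0,1]$ is rational. The input length is $N$.

As in the dynamic program of [15], we use additive values
$$v_\ell(j)=\frac{|\{s\in C_\ell: j\in t_s\}|}{M_\ell},\qquad v_\ell(X)=\sum_{j\in X}v_\ell(j).$$
A set $X$ covers between $M_\ell v_\ell(X)/\gamma$ and $M_\ell v_\ell(X)$ objects of $C_\ell$. Put $\Lambda=\max_\ell v_\ell(T)$, so that $\Lambda\le\gamma/a$.

Fix a rational $\varepsilon\in(0,2/3]$. Tag $j$ is *dominant* for $\ell$ if $v_\ell(j)>1-\varepsilon$. A *pair cluster* has exactly two dominant tags, and its other tags have total value below $1$. A cluster is *$\varepsilon$-simple* if it is a pair cluster or has at most one dominant tag.

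**Problem statement.** A solution consists of pairwise disjoint sets $X_1,\dots,X_k\subseteq T$, and its cost is $\sum_\ell|X_\ell|$. It is feasible if each $X_\ell$ covers at least $M_\ell$ objects of $C_\ell$. Approximation guarantees refer to instances that have a feasible solution, and $B^*$ is the least cost of one.

**Comparison with the relaxation in [15].** That relaxation has variables $x_\ell(j),z(s)\in[0,1]$. It requires $\sum_\ell x_\ell(j)\le1$, $z(s)\le\sum_{j\in t_s}x_\ell(j)$ for $s\in C_\ell$, and $\sum_{s\in C_\ell}z(s)\ge M_\ell$.

In the next two proofs, objects left without tags are dropped. This only increases $M_\ell/|C_\ell|$.

**Proposition 1.** *Let $\gamma\in\{1,2\}$ and $a<\gamma/2$. There are arbitrarily large $(a,\gamma)$-instances whose relaxation is feasible, but in which every solution covers at most $2^{-\Omega(\sqrt{\log n})}M_\ell$ objects of some $C_\ell$.*

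*Proof.* Put $\theta=2a/\gamma<1$. Choose a large $b$ with $\theta b$ integral, and $h=O(\log b)$ with $b\theta^{h+2}\le1$. The clusters are the nodes of a complete $b$-ary tree of depth $h+1$. Each has its own tag and $b$ child tags. The child tags of an internal node are the own tags of its children. Leaves with a common parent share $b$ new child tags.

For each child tag $j$, a cluster has one object for every $\gamma$-subset of $\{\text{own tag},j\}$. Its requirement is $\theta b$. The own tag of the root is erased.

Let a cluster at depth $d$ take $1-\theta^d$ of its own tag and $\theta^{d+1}$ of each child tag. This respects the capacities and gives fractional coverage $b(1-\theta^d+\theta^{d+1})\ge\theta b$.

Now take a solution with coverage factor $\alpha>0$. A cluster without its own tag holds at least $\alpha\theta b$ child tags. Descending from the root, we find such a cluster at depth $h$. At least $\alpha\theta b$ of its children each hold $\alpha\theta b$ of the same $b$ tags. Hence $\alpha\le1/(\theta\sqrt b)$, while $n=b^{O(\log b)}$. ∎

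**Limits of approximation.** An instance of max-min degree arborescence (MMDA) is a layered digraph with a single root in its first layer. A *$b$-tree* is an out-arborescence from the root in which every vertex before the last layer has at least $b$ children. The goal is to find a $b$-tree with $b$ maximum.

We use the randomized form of Almost-ETH: for no $\delta>0$ can a randomized algorithm solve 3SAT on $n$ variables in time $2^{O(n^{1-\delta})}$. Under this hypothesis, MMDA has no randomized polynomial time polylogarithmic approximation [1, Sections 1.1 and 1.2.2].

**Proposition 2.** *Let $\alpha_0=0$ if $a\le\gamma/3$, and let $\alpha_0=\frac{3a-\gamma}{a(3-\gamma)}$ otherwise. Assume Almost-ETH. For no constant $\alpha>\alpha_0$ does a randomized polynomial time algorithm achieve coverage factor $\alpha$ on all feasible $(a,\gamma)$-instances, even with unlimited cost.*

For $a>\gamma/3$ we have $a(3-\gamma)\ge2/3$, so $\alpha_0\le\frac92(a-\gamma/3)$.

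*Proof.* We may assume that $\gamma\le3$ and $\alpha_0<1$. Take an MMDA instance and a target degree $b$. Delete the vertices that cannot reach the last layer.

Each vertex $w$ gets *slot tags* $\sigma(w,1),\dots,\sigma(w,b)$. Suppose $w$ has out-neighbors $w_1,\dots,w_g$, with $g\ge1$. For each $i\in[b]$, create a chain of clusters $K_1,\dots,K_g$ with *link tags* $e_0,\dots,e_{g-1}$. Here $e_0=\sigma(w,i)$ and the other links are new. Cluster $K_h$ has *target* $w_h$ and links $e_{h-1},e_h$, where $e_g$ is missing. One further cluster has the root as its target, and both its links are missing.

A cluster with links $e,e'$ and target $w$ has one object for each $i\in[b]$ and each $\gamma$-subset of $\{e,e',\sigma(w,i)\}$. Missing links are erased from these tag sets. Of the $F=\binom3\gamma b$ objects, a link covers $\gamma F/3$, and the $b$ slots cover disjoint sets of size $\gamma F/(3b)$.

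If $a\le\gamma/3$, the requirement is $M=\gamma F/3$. Otherwise add $P=F(a-\gamma/3)/(1-a)$ objects whose only tag is private to the cluster, first replicating the objects to make $P$ integral. Then set $M=\gamma F/3+P=a(F+P)$. The private tag covers exactly $\alpha_0M$ objects.

*A $b$-tree gives a feasible solution.* Assume that all its degrees equal $b$. Give out the private tags, and give the slots of the root to the additional cluster. If $w$ is outside the tree, each $K_h$ in its chains takes $e_{h-1}$. If $w$ is in the tree and its $i$-th child is $w_h$, then in chain $i$ the cluster $K_h$ takes all slots of $w_h$. In that chain, $K_{h'}$ takes $e_{h'}$ for $h'<h$ and $e_{h'-1}$ for $h'>h$.

*Coverage factor $\alpha_0+\delta$ gives a $\lfloor\delta^2b\rfloor$-tree.* Call a cluster linkless if it holds none of its links. A linkless cluster holds at least $\delta b$ slots of its target. So each vertex is the target of at most $1/\delta$ linkless clusters.

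Let $W$ be the set of targets of linkless clusters. It contains the root. If $w\in W$ is not in the last layer, at least $\delta b$ of its chains have lost $e_0$, and each of these chains contains a linkless cluster. Hence any set $W'$ of such vertices has at least $\delta^2b|W'|$ out-neighbors in $W$. By Hall's theorem, these vertices can be given disjoint sets of $\lfloor\delta^2b\rfloor$ children in $W$. The part reachable from the root is the required tree.

A path is a $1$-tree, so trying every $b$ gives a $2/\delta^2$-approximation for MMDA. ∎

## 3 Algorithms

Throughout this section, $\tau=1/64$ and $R=3072$.

### 3.1 Rounding a fractional forest

Let $U$ be a set of resources and $\mathcal H$ a finite rooted forest with the following data.

- Each node is *open* or *terminal*. Terminal nodes have no children.
- Each non-root node $q$ has a weight $\omega(q)\in(0,\tau]$ and a label $L(q)\subseteq U$ with $1\le|L(q)|\le25$. The labels along a path from a root are disjoint.
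- Some non-root nodes are *marked*, and the roots are partitioned into *blocks*.

Let $D_d(p)$ be the set of descendants of $p$ at distance $d$, and let $D_d$ be the set of nodes at depth $d$. For $q\in D_d(p)$, let $\omega(p,q)$ be the product of the $d$ weights on the path from $p$ to $q$, excluding $p$.

A *fractional forest* is a vector $x\ge0$ on the nodes that sums to $1$ on each block and satisfies
$$\sum_{q\in D_1(p)}\omega(q)x(q)=\tfrac34x(p)\qquad\text{for open }p,\tag{F1}$$
$$\sum_{q\in D_d(p):\,u\in L(q)}x(q)\le R\tau^dx(p)\qquad\text{for all }p,\ u\in U,\ d\ge1,\tag{F2}$$
$$\sum_{q\in D_d:\,u\in L(q)}x(q)\le R\tau^d\qquad\text{for all }u\in U,\ d\ge1.\tag{F3}$$
Its cost is $c(x)=\sum_{q\text{ marked}}2^{\operatorname{depth}(q)}x(q)$.

We build trees from copies of nodes of $\mathcal H$. The children of a copy of $p$ are copies of children of $p$, with repetition allowed. The *degree* of a node is the total weight of its children. The *congestion* of a tree or forest is the largest number of its nodes whose labels contain one resource. Deleting a node also deletes its subtree.

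**Lemma 3.** *Let $K,A>0$. Suppose that each node $p$ of a weighted tree places charges $c(p,q)\ge0$ on its proper descendants, with*
$$\sum_q c(p,q)K^{\operatorname{dist}(p,q)}\omega(p,q)\le A.$$
*Then we can delete non-root nodes so that every remaining node carries total charge at most $A$ and loses at most $2/K$ of its degree.*

*Proof.* Let $\Phi(w)$ be the sum of $c(p,q)K^{\operatorname{dist}(w,q)}\omega(w,q)$ over proper ancestors $p$ of $w$ and nodes $q$ in the subtree of $w$, including $w$. Then $\Phi$ vanishes at the root, $\Phi(w)$ is at least the charge on $w$, and
$$\sum_{w'\text{ child of }w}K\omega(w')\Phi(w')\le\Phi(w)+A.$$
Delete all nodes with $\Phi>A$. For a remaining node the right side is at most $2A$, so its deleted children have total weight at most $2/K$. ∎

From now on, $A=400R$.

**Lemma 4.** *For each root $p$ with $x(p)>0$, we can sample a tree rooted at $p$ with congestion at most $A+1$, in which every open node has degree in $[1/4,1]$. The expected number of copies of $q\in D_d(p)$ is at most $2^dx(q)/x(p)$.*

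*Proof.* We define a recursive procedure for every node $p$ with $x(p)>0$. A terminal node returns itself. For open $p$, write $y(q)=x(q)/x(p)$. An *attempt* makes $\lceil y(q)\rceil$ independent trials for each child $q$, each succeeding with probability $y(q)/\lceil y(q)\rceil$. For every success, it attaches a tree from an independent recursive call at $q$.

Two distinct nodes *conflict* if their labels meet. Neither is then an ancestor of the other. Put $\Pi(p,q)=8^{\operatorname{dist}(p,q)}\omega(p,q)$. Let $\chi(p)$ be the sum of $\min\{\Pi(p,q),\Pi(p,q')\}$ over ordered conflicting pairs with lowest common ancestor $p$. We repeat attempts until $p$ has degree in $[1/2,1]$ and $\chi(p)\le A$.

We show by induction that an attempt succeeds with probability at least $1/2$. The bound on expected copies then follows, since conditioning on success at most doubles an expectation.

The degree has mean $3/4$ and variance at most $3\tau/4$. By Chebyshev's inequality, it leaves $[1/2,1]$ with probability at most $12\tau<1/4$.

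Iterating (F1) gives $\sum_{q\in D_d(p)}y(q)\omega(p,q)\le1$. The two nodes of a pair counted by $\chi(p)$ come from different trials, which are independent. Bound the minimum by the term of the shallower node, and apply (F2) to the deeper one. This gives
$$\mathbb E\chi(p)\le2\sum_{1\le d\le d'}\ \sum_{q\in D_d(p)}2^dy(q)\,8^d\omega(p,q)\cdot25R(2\tau)^{d'}\le50R\sum_{1\le d\le d'}16^d\,32^{-d'}\le100R.$$
So $\chi(p)>A$ with probability at most $1/4$, which completes the induction.

Now consider the tree returned at the root. Let $c(p,q)$ count the nodes $q'$ that conflict with $q$, have lowest common ancestor $p$ with it, and satisfy $\Pi(\text{root},q')\ge\Pi(\text{root},q)$. Then $\sum_qc(p,q)\Pi(p,q)\le\chi(p)\le A$. Apply Lemma 3 with $K=8$. Degrees of open nodes stay at least $1/4$. Among the remaining nodes containing a given resource, one with least $\Pi(\text{root},\cdot)$ is charged for all the others. So there are at most $A+1$ of them. ∎

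**Challenge in combining the trees.** Trees from different blocks collide, and every block must keep a tree. We start with logarithmically many trees per block and halve their number repeatedly, as Feige [11] does with bundles. One random choice can affect arbitrarily many nodes, so we need a weighted form of the local lemma. Its proof adapts Harvey's stratification argument [12] to nonlinear functions.

We use the theorem of Moser and Tardos [14] for events determined by independent variables. Suppose numbers $\xi_E\in(0,1)$ satisfy $\Pr[E]\le\xi_E\prod(1-\xi_{E'})$, where the product is over the other events that share a variable with $E$. Then resampling avoids all the events after at most $\sum_E\xi_E/(1-\xi_E)$ steps in expectation.

**Lemma 5.** *Let $f_p\ge0$ be finitely many functions of independent uniform signs, and suppose that flipping sign $s$ changes $f_p$ by at most $I(p,s)$. Suppose that all row and column sums of $I$ are at most $Q$. If $\mathbb Ef_p\le Qe^{-5H}$ for all $p$, where $H\ge16$ is a multiple of $4$, then some outcome has $f_p\le7Q\,2^{-H/4}$ for all $p$. It can be found in expected polynomial time if conditional expectations of the $f_p$ can be computed in polynomial time.*

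*Proof.* Put $\kappa=2^{-H/4}$. For $h\ge H$, let $W_{p,h}=\{s:I(p,s)>Q2^{-h}\}$ and $n_{p,h}=|W_{p,h}|$. Then $n_{p,h}\le2^h$, and each sign lies in $W_{p,h}$ for at most $2^h$ indices $p$. Let $g_{p,h}$ be the expectation of $f_p$ given the signs in $W_{p,h}$. We let $h$ run until $W_{p,h}$ contains every $s$ with $I(p,s)>0$, at which point $g_{p,h}=f_p$.

The bad events are
$$E_{p,H}:\ g_{p,H}>\kappa Q,\qquad E_{p,h}:\ g_{p,h}-g_{p,h-1}>Q2^{1-h}(\kappa n_{p,h}+h/\kappa)\quad(h>H).$$
Markov's inequality gives $\Pr[E_{p,H}]\le e^{-5H}/\kappa\le e^{-4H}/2$. For $h>H$, condition on the signs in $W_{p,h-1}$. Every other sign changes $g_{p,h}$ by at most $Q2^{1-h}$, so McDiarmid's inequality gives
$$\Pr[E_{p,h}]\le\exp(-2\kappa^2n_{p,h}-4h).$$

Set $\xi_{E_{p,h}}=e^{-4h}$. The events that depend on one sign have total $\xi$ at most $\sum_{h\ge H}2^he^{-4h}\le2\cdot16^{-H}$. So the product in the Moser–Tardos condition for $E_{p,h}$ is at least $\exp(-4\cdot16^{-H}n_{p,h})$. This is at least $\exp(-2\kappa^2n_{p,h})$, and it is at least $1/2$ when $h=H$. Hence all bad events can be avoided.

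Finally, $\sum_hQ2^{-h}n_{p,h}\le2\sum_sI(p,s)\le2Q$ and $\sum_{h>H}h2^{-h}=(H+2)2^{-H}\le\kappa^2$. Telescoping gives $f_p\le\kappa Q+4\kappa Q+2\kappa Q$. ∎

Each halving stage acts on its own set of depths. For $j=4h+e$ with $0\le e\le3$, put $\lambda_j=2^{h+3}$. Let $Z_j$ be the set of positive integers congruent to $e+2^{h+2}$ modulo $\lambda_j$. The sets $Z_j$ are pairwise disjoint.

**Lemma 6.** *There is an absolute constant $j_0\ge32$ such that the following holds for $j>j_0$. Let a forest have $2^j$ trees per block, each with congestion at most $A+1$ and degrees at most $1$. Let the congestion of the forest be at most $g$, where $2^j\le g\le4R2^j$. In expected polynomial time we can find a subforest such that:*

1. *it has $2^{j-1}$ trees per block and at most half of the marked nodes;*
2. *its congestion is at most $(1+j^{-2})g/2$;*
3. *a remaining node of degree $w$ keeps degree at least $(w-\tau)/2-j^{-2}$ if the depth of its children is in $Z_j$, and at least $w-j^{-2}$ otherwise.*

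*Proof.* Write $\lambda=\lambda_j$. Pair up the roots within each block. At every depth in $Z_j$, sort each set of siblings by decreasing weight and pair consecutive ones, adding a dummy at the end if needed. Each pair has a random sign that selects one member. Among siblings of total weight $w$, the selected ones have weight at least $(w-\tau)/2$.

The *anchor* of a non-root node $q$ is its nearest paired ancestor, possibly $q$ itself. It lies fewer than $\lambda$ levels above $q$. Put $\sigma(q)=1$ if the anchor is selected and $\sigma(q)=-1$ otherwise. We say that the anchor's sign *governs* $q$.

Let $\hat q$ be the ancestor $\lambda$ levels above $q$, or the root if there is none. The *rank* of $q$ is $r(q)=\omega(\hat q,q)$, which is at most $\omega(\text{anchor},q)$. Since degrees are at most $1$, the numbers $\omega(p,q)$ sum to at most $1$ over each level below $p$. Therefore the nodes with $\hat q=p$ have total rank at most $\lambda$. Likewise, the nodes governed by one sign have total rank at most $2\lambda$.

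For $u\in L(q)$, let $N(q,u)$ be the set of nodes whose label contains $u$ and whose rank is at least $r(q)$. Call $q$ *unbalanced* if
$$\Big|\sum_{q'\in N(q,u)}\sigma(q')\Big|>g/j^2\quad\text{for some }u\in L(q).$$
Each sum is a linear form in the signs. Its coefficients have absolute value at most $A+1$, and their absolute values sum to at most $g$. By Hoeffding's inequality, $q$ is unbalanced with probability at most $50\exp(-g/(2(A+1)j^4))$.

Let $f_p$ be the total rank of the unbalanced nodes with $\hat q=p$. Let $I(p,s)$ be the total rank of the nodes $q$ with $\hat q=p$ for which $s$ governs a member of some $N(q,u)$. This bounds the effect of $s$ on $f_p$, and the row sums of $I$ are at most $25g\lambda$. A node $q'$ belongs to some $N(q,u)$ for at most $25g$ nodes $q$, all of rank at most $r(q')$. So the column sums are at most $Q=50g\lambda$.

Take $H=4\lceil2^{j/2}\rceil$. For large $j$,
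$$\mathbb Ef_p\le50\lambda\exp\Big(-\frac{2^j}{2(A+1)j^4}\Big)\le Qe^{-5H}.$$
Conditional expectations can be computed by dynamic programming over the at most $25$ integer sums of each node. Since $7Q(2j^2)^\lambda=\exp(O(2^{j/4}\log j))$, Lemma 5 gives signs with $(2j^2)^\lambda f_p\le1/2$ for all $p$, again for large $j$.

Reversing all signs does not change the set of unbalanced nodes. We may therefore assume that at most half of the marked nodes have $\sigma=1$. Delete the unselected member of every pair. Then let $\hat q$ place charge $1$ on each unbalanced $q$, and apply Lemma 3 with $K=2j^2$ and bound $1/2$. All remaining non-root nodes are balanced and have $\sigma=1$. This proves items 1 and 3.

For item 2, let $q$ be a remaining node of least rank among those containing $u$. All remaining nodes containing $u$ lie in $N(q,u)$ and have $\sigma=1$. There are at most $(g+g/j^2)/2$ such nodes. ∎

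**Theorem 1.** *There is an absolute constant $G\ge1$ with the following property. Given a fractional forest $x$, we can find in expected polynomial time a forest with one tree per block, congestion at most $G$, and at most $Gc(x)$ marked nodes, in which every open node has degree at least $1/16$.*

*Proof.* Let $J>j_0$ be least with $2^J\ge3(A+1)\ln(4|U|)$. For each block draw $2^J$ independent trees, choosing a root according to $x$ and applying Lemma 4.

The number of nodes containing a given resource is a sum of independent variables in $[0,A+1]$. By (F3), its mean is at most $2^JR\sum_{d\ge1}(2\tau)^d\le R2^J$. By the Chernoff bound, the congestion exceeds $2R2^J$ with probability at most $1/4$. The number of marked nodes exceeds $2^{J+1}c(x)$ with probability at most $1/2$.

Each call in Lemma 4 makes at most two attempts in expectation. By (F2), a tree therefore needs at most $1+|U|R\sum_{d\ge1}(2\tau)^d$ calls in expectation. We restart if either event above occurs, or if the total number of calls exceeds eight times its expected bound. Each run succeeds with probability at least $1/8$.

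Apply Lemma 6 for $j=J,\dots,j_0+1$, starting with $g=2R2^J$. Since $\prod_{j>j_0}(1+j^{-2})\le2$, the bound $g$ stays between $2^j$ and $4R2^j$. The children of a node are paired in at most one stage. So every remaining open node has degree at least
$$(1/4-\tau)/2-\sum_{j>j_0}j^{-2}\ge1/16.$$
Keep one tree per block and put $G=4R2^{j_0}$. ∎

### 3.2 Algorithm Displace: approximation using Linear Programming and Rounding

Assume that the instance is feasible and that all clusters are $\varepsilon$-simple. Put $\beta=\varepsilon/(2^{16}G)$. We will give every cluster value at least $\beta$.

**Removing pair clusters.** Form a multigraph on $T$ in which each pair cluster is an edge joining its two dominant tags. In a feasible solution, every edge holds one of its endpoints. So each component is a tree or has exactly one cycle.

In a component with a cycle, the edges need all the tags, and we match each edge to a distinct endpoint. In a tree, at most one tag is held by a cluster that is not a pair cluster. Conversely, after any one tag of a tree is removed, its edges can be matched to the remaining tags.

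Call the tree components, including isolated tags, *resources*, and let $U$ be the set of them. Call the clusters that are not pair clusters *agents*. Put $v_i(u)=\max_{j\in u}v_i(j)$. Each agent has $v_i(U)\le\Lambda$ and at most one dominant resource, that is, one of value above $1-\varepsilon$. Resource $u$ is *big* for $i$ if $v_i(u)>\beta$ and *small* if $0<v_i(u)\le\beta$.

An optimal solution gives the agents disjoint bundles of resources, each of value at least $1$. After discarding some resources, every agent has one of three types.

- **Type D:** she holds only her dominant resource.
- **Type T:** she holds exactly two big resources, neither of them dominant.
- **Type S:** she holds only small resources, of total value at least $\varepsilon$.

Indeed, a bundle with no dominant resource and at most one big resource contains small resources worth at least $1-(1-\varepsilon)$. Bundles of type S have at least two elements, so together they contain at most $2(B^*-k)$ resources. We call this the *reference allocation*. Let $z^*$ be the indicator vector of its agents of type D.

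**The forest of displacements.** An *ownership* $o$ assigns to some resources $u$ an agent $o(u)$ for whom $u$ is dominant. The other resources are *free*. An agent owns at most one resource.

A *walk* from agent $i_0$ is a nonempty sequence of distinct resources $u_1,\dots,u_g$ such that $i_h=o(u_h)$ is defined for $1\le h<g$, and $v_{i_{h-1}}(u_h)>0$ for all $h$. It records that $i_{h-1}$ takes $u_h$ and displaces $i_h$. Step $h$ is big or small according as $u_h$ is big or small for $i_{h-1}$. A big step has *factor* $3/4$, and a small step has factor $2v_{i_{h-1}}(u_h)/\varepsilon$. The *score* of a walk is the product of its factors.

In the forest $\mathcal H_o$, every open node has an agent and is either a *collector* or a *relay*. There is one root for each agent, and it is a collector. A child $q$ of $p$ is given by a walk from the agent of $p$, and $L(q)$ is the set of resources on that walk.

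- If $p$ is a collector, the walk is one small step, of value $v$ say, followed by at most $24$ big steps. The child is marked and has weight $96v/\varepsilon\le\tau$.
- If $p$ is a relay, the walk consists of between $1$ and $24$ big steps. The child has weight $\tau$.

If the last resource is free, the child is terminal. Otherwise the child is a collector whose agent is the owner of that resource. In the latter case, if the walk has exactly $24$ big steps, we add a second child with the same walk and agent, which is a relay. We keep only those nodes for which the walks from the root concatenate to a walk of score at least $1/m$.

**LP Formulation.** The program $\mathcal P(o,z,B)$ depends on an ownership $o$, a vector $z$ indexed by agents, and a budget $B$. It has variables $x(q)\ge0$ for the nodes of $\mathcal H_o$, and $y_{iu}\ge0$ whenever $u$ is big for $i$. Write $x(i)$ for the variable at the root of agent $i$. The constraints are (F1), (F2) and
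$$\sum_{q\in D_d:\,u\in L(q)}x(q)\le\tau^d\quad\text{for all }u,d,\qquad c(x)\le B-k,\tag{1}$$
$$\sum_iy_{iu}\le1\quad\text{for all }u,\qquad\sum_uy_{iu}+2x(i)\ge\begin{cases}1&\text{if $i$ is an owner,}\\2-z_i&\text{otherwise.}\end{cases}\tag{2}$$

> **Algorithm Displace**
>
> 1. Form the agents and resources.
> 2. For $B=k,k+1,\dots$, search for $o$ and $z$ as in Lemma 9. At the first success, solve $\mathcal P(o,z,B)$.
> 3. Form blocks by Lemma 10 and round the forest by Theorem 1.
> 4. Build a fractional assignment from the rounded forest and round it by bipartite matching (Lemma 11).
> 5. Give each agent her best tag in each of her resources. Match the pair clusters to remaining dominant tags.

**Lemma 7.** *For every $o$, the forest $\mathcal H_o$ has $k\,m^{O(\log(2\Lambda/\varepsilon))}$ nodes.*

*Proof.* An agent has at most $\Lambda/\beta$ big resources. The factors of her small resources are at most $3/4$ each and sum to at most $2\Lambda/\varepsilon$. For some $s=O(\log(2\Lambda/\varepsilon))$, the $s$-th powers of all her factors therefore sum to at most
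$$(\Lambda/\beta+2\Lambda/\varepsilon)(3/4)^{s-1}\le1/2.$$
So the $s$-th powers of the scores of all walks from one agent sum to at most $1$. At most $m^s$ of these walks have score at least $1/m$.

Each walk corresponds to at most two nodes. Indeed, it is cut into pieces before every small step and after every $24$ big steps of a piece. The kind of each intermediate node is determined by the next step. ∎

**Lemma 8.** *If $B\ge B^*$ and $z\ge z^*$, then $\mathcal P(o,z,B)$ is feasible for every ownership $o$.*

*Proof.* In the reference allocation, draw an arc $u\to u'$ if $o(u)$ has type T or S and holds $u'$. All in-degrees are at most $1$. If there is a cycle, let the owner of each resource on it give up her bundle and take that resource. These owners become type D, and no other agent changes. We may thus assume that the arcs form a forest.

Let $y$ record the big resources that the agents hold. Put $x(i)=1$ for agents of type S and $x(i)=0$ for the others. Non-owners have kept their types, so (2) holds.

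*Defining $x$ below the roots.* Let $\nu(u)$ be the number of resources reachable from $u$, including $u$. For an agent $i$ of type T or S, let $\nu(i)$ be the sum of $\nu(u)$ over her bundle. Her resources are siblings or are all roots of the forest of arcs, so $\nu(i)\le m$. If one of her resources $u$ is owned, its owner also has type T or S, and $\nu(o(u))\le\nu(u)$.

For $i$ of type S, call a resource $u$ of her bundle *light* if $\nu(u)\le(2v_i(u)/\varepsilon)\nu(i)$. Her other resources have total value at most $\varepsilon/2$, so the light ones have value at least $\varepsilon/2$. Their weights $96v_i(u)/\varepsilon$ sum to at least $48$. Let $\theta_i\le\tau$ be $3/4$ divided by this sum.

A *run* from an agent is the following random sequence of big steps. As long as the current agent has type T and fewer than $24$ steps have been made, she chooses one of her two resources, and we pass to its owner. In odd steps she chooses one with smaller $\nu$, with ties broken in a fixed way. In even steps she chooses uniformly. The run ends in a terminal node at a free resource, in a collector at an agent of type S, and otherwise in a relay. Each run that ends in a relay has probability $2^{-12}$.

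Suppose that $x(p)>0$. If $p$ is a collector with agent $i$, send mass $\theta_ix(p)$ to each light resource $u$. Distribute it over children of $p$ according to the run from $o(u)$; if $u$ is free, it goes to the terminal child with label $\{u\}$. If $p$ is a relay, distribute mass $48x(p)$ according to the run from its agent. In both cases (F1) holds.

*The nodes used belong to $\mathcal H_o$.* Resources do not repeat, since the arcs form a forest. A small step multiplies $\nu$ by at most its factor. A run of $g$ steps multiplies $\nu$ by at most $2^{-\lceil g/2\rceil}\le(3/4)^g$. Since $\nu$ starts at no more than $m$ and stays at least $1$, every score is at least $1/m$.

*Constraint (F2).* Fix $p$ and $u$. At most one walk from the agent of $p$ to $u$ follows the allocation. So the descendants of $p$ that have positive mass and contain $u$ are children of a single node, and their walks have the same first step.

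Suppose that they lie at distance $d$ from $p$. Their total mass is at most $x(p)$ times one multiplier for each of their $d$ ancestors from $p$ downward. A collector contributes at most $\tau$. A relay other than $p$, taken together with the probability of the run that produced it, contributes $48\cdot2^{-12}\le\tau$. Node $p$ contributes at most $48$. The total is at most $48\tau^{d-1}x(p)=R\tau^dx(p)$, and at most $\tau^dx(p)$ if $p$ is a collector.

*Constraints (1).* Suppose that two roots of positive mass both reach $u$. The walk from one of them passes through a collector of the other's agent, and from there on both walks are cut in the same way. So they reach $u$ at different depths. This gives the first constraint.

Every marked node of positive mass contains a resource held by an agent of type S. Hence
$$c(x)\le2(B^*-k)\sum_{d\ge1}(2\tau)^d\le B-k.\qquad∎$$

**Challenge in choosing the owners.** We need a feasible program in which non-owners have small $z_i$, but we do not know $z^*$. Allowing every possible owner in the walks would destroy the bound of Lemma 7. Since Lemma 8 holds for every ownership, we can use the round-or-cut method [6] instead.

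**Lemma 9.** *If $B\ge B^*$, then by solving polynomially many programs $\mathcal P$ we can find $o$ and $z$ such that $\mathcal P(o,z,B)$ is feasible and $z_i\le2/3$ for every non-owner $i$.*

*Proof.* Consider three conditions on $z$:

- $z\ge0$;
- $z_i\le2/3$ if $i$ has no dominant resource;
- for each $u$, the $z_i$ of the agents with dominant resource $u$ sum to at most $4/3$.

All three hold on the box $\{z:0\le z_i-z_i^*\le1/(3k)\text{ for all }i\}$. Run the ellipsoid method from a ball that contains all vectors with entries in $[0,2]$. If the center $z$ violates a condition, cut with that condition.

Otherwise, make each agent with $z_i>2/3$ the owner of her dominant resource. No resource gets two owners. If $\mathcal P(o,z,B)$ is feasible, stop. If not, Farkas' lemma gives a linear inequality that is violated by $z$ and holds for every $z'$ with $\mathcal P(o,z',B)$ feasible. Here we use that $z$ occurs only in right-hand sides. By Lemma 8, this inequality holds on the box, and we cut with it.

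The box has volume at least $(3k)^{-k}$ and is never cut. So the method stops within a polynomial number of iterations. ∎

Step 2 abandons a value of $B$ when this number of iterations is exceeded. It therefore ends with $B\le B^*$.

The next lemma is the clustering argument of Bansal and Sviridenko [3].

**Lemma 10.** *Let a bipartite graph have nonnegative edge weights, with total weight at most $1$ at each right vertex and at least $1-\mu(w)$ at each left vertex $w$. In polynomial time we can find disjoint groups of left vertices, each with total $\mu$ at least $1/2$, with the following property. After any one vertex is removed from each group, all remaining left vertices can be matched.*

*Proof.* Shift weight around cycles until the support is a forest, preserving the total at every vertex. Discard isolated right vertices and root each tree at a left vertex. At every right vertex, keep only the parent edge and a heaviest child edge. Each deleted edge has weight at most $1/2$. In each resulting component, only the topmost left vertex can have lost an edge among the left vertices.

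If a component has a right vertex of degree $1$, root it there and match every left vertex to its parent. Otherwise it has $g$ left vertices and $g-1$ right vertices, and we make its left vertices a group. Their total original weight is at most $g-1+1/2$, so their total $\mu$ is at least $1/2$. Rooting the component at the removed vertex matches all the others to their parents. ∎

**Lemma 11.** *Given the solution from Step 2, we can find in expected polynomial time disjoint bundles of resources, each worth at least $\beta$ to its agent. Their total size exceeds the number of agents by at most $B-k$.*

*Proof.* *Forming blocks.* Make three clones of each resource. Make $c_i$ clones of agent $i$, where $c_i=3$ for owners and $c_i=4$ for non-owners. Put weight $y_{iu}/c_i$ between each clone of $i$ and each clone of $u$. A resource clone has total weight at most $1$.

By (2) and Lemma 9, $\sum_uy_{iu}+2x(i)\ge c_i/3$. So a clone of $i$ has total weight at least $1-2x(i)$. Apply Lemma 10 with $\mu=2x(i)$.

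Each group becomes a block. For each of its clones, take a copy of that agent's tree in $\mathcal H_o$, and scale $x$ so that the roots of the block have total mass $1$. The scaling factor is at most $4$, and each agent has at most four clones. By (1), we obtain a fractional forest of cost at most $16(B-k)$.

Let $F$ be the forest given by Theorem 1. Its roots select one clone from each group. Match all the other agent clones by Lemma 10.

*Extracting walks.* Let $\mathcal C$ be the set of agents of the collectors in $F$. It includes the agents of all selected clones. For each $i\in\mathcal C$, fix one of her collectors. From each child of that collector, continue downward in $F$, through arbitrary children, for as long as the current node is a relay.

Each child thus yields a walk from $i$ that consists of one small step followed by big steps. Its last resource is free or is owned by an agent in $\mathcal C$. Different walks use different nodes of $F$, so each resource lies on at most $G$ walks. Each walk begins at a marked node, so there are at most $16G(B-k)$ walks.

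*A fractional assignment.* For each matched pair of clones, give a quarter of the resource to the agent. This uses at most three quarters of any resource. Give the fourth quarter to the owner, if there is one. Every agent outside $\mathcal C$ now holds one unit of big resources: four matched quarters for a non-owner, and three together with her own for an owner.

Put $\varphi=1/(16G)$. For every step of every walk, move an amount $\varphi$ from the fourth quarter of $u_h$ to agent $i_{h-1}$. At most $1/16$ is taken from any resource. Whenever an agent outside $\mathcal C$ loses $\varphi$, the walk continues and gives her $\varphi$ of a big resource. She therefore still holds one unit of big resources.

Let the agents in $\mathcal C$ keep only their portions from small steps. These portions have total amount at most $B-k$. A collector has degree at least $1/16$, so each agent in $\mathcal C$ holds value at least
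$$\varphi\cdot\frac{\varepsilon}{96}\cdot\frac1{16}=\frac{\varepsilon}{24576\,G}\ge2\beta.$$

*Rounding.* We use the slots of Shmoys and Tardos [16]. An agent outside $\mathcal C$ forms one slot. An agent in $\mathcal C$ lists her portions by decreasing resource value and cuts the list into slots of amount $1$, discarding the incomplete remainder. We have a fractional matching that saturates all slots, so some integral matching in its support does too.

Every agent outside $\mathcal C$ receives one big resource. For an agent in $\mathcal C$, the resource matched to a slot is worth at least the contents of the next slot, or of the remainder if the slot is the last. She loses at most the value of her first slot, which is at most $\beta$. Together, the agents in $\mathcal C$ receive at most $B-k$ resources. ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. On a feasible instance of MinConCD in which every cluster is $\varepsilon$-simple, Algorithm Displace returns a $(c\varepsilon/\gamma,1)$-approximation in expected time $N^{O(\log(2\Lambda/\varepsilon))}$.*

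*Proof.* By Lemma 11, every agent receives value at least $\beta$. Step 5 takes at most one tag from each tree component. So every pair cluster can be given one dominant tag, of value above $1-\varepsilon\ge\beta$. Each $C_\ell$ then has at least $\beta M_\ell/\gamma$ covered objects, and we take $c=1/(2^{16}G)$.

The cost is at most $k+(B-k)\le B^*$. All steps take expected time polynomial in $N$ and in the size bound of Lemma 7. ∎

**Corollary 3.** *Let $\varepsilon=a-\gamma/3>0$. On feasible $(a,\gamma)$-instances, Algorithm Displace returns a $(c\varepsilon/2,1)$-approximation in expected time $N^{O(\log(2/\varepsilon))}$.*

*Proof.* Here $\gamma\le2$ and $\varepsilon\le2/3$. Since $3-3\varepsilon-\gamma/a=(1-a)(3-\gamma/a)\ge0$, we have $\Lambda\le3-3\varepsilon$. So no cluster has three dominant tags. If a cluster has two, its other tags have total value below $1-\varepsilon$. Thus every cluster is $\varepsilon$-simple, and Theorem 2 applies. ∎

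**Max-min allocation.** The algorithm uses only the numbers $v_\ell(j)$, and its analysis holds for arbitrary nonnegative rational values. Consider additive valuations under which every agent has total value $1$, and suppose that the max-min value is at least $1/3+\varepsilon$. Dividing the values by $1/3+\varepsilon$ gives the situation of Corollary 3 with $\gamma=1$. We obtain an allocation of max-min value at least $c\varepsilon/3$ in expected time $N^{O(\log(2/\varepsilon))}$. Proposition 2 with $\gamma=1$ gives the matching hardness.

## 4 Conclusions

Assuming Almost-ETH, the requirement $M_\ell\ge a|C_\ell|$ alone allows a constant coverage factor in polynomial time exactly when $a>\gamma/3$. In that range the best factor is $\Theta(a-\gamma/3)$, and it can be achieved at optimal cost. With three tags per object, constant coverage is hard even when every object can be covered. It becomes achievable again when all clusters are $\varepsilon$-simple.

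We have not determined the exact factor above the threshold, and in particular whether the bound $\frac{3a-\gamma}{a(3-\gamma)}$ of Proposition 2 can be attained. It is also open whether the exponent of the running time must grow as $a$ approaches $\gamma/3$.
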